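# Some Limits to Explicit Best Approximation by Matrices Semidefinite on Two Subspaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A(B)$ be the symmetric $n\times n$ matrix nearest to $B$ in Frobenius norm that is negative semidefinite on one given subspace and positive semidefinite on another. Suppose the subspaces make a fixed angle $\theta\in(0,\pi/2)$, and put $\delta=\pi^{-1}\arcsin(\cos^2\theta)$. For suitable such subspaces and large $n$ we show: (1) for every $\alpha<\delta$, a perturbation of spectral norm at most $n^{-\alpha}$, within the unit ball, can move $A(B)$ by an amount independent of $n$; (2) the exponent $\delta$ is best possible; (3) a formula built from sums, products and Lipschitz functions of matrices, with bounded intermediate results and Lipschitz constants, needs length of order $\log n$ to approximate $A(B)$ to a small fixed accuracy in spectral norm, and this length suffices.

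## 1. INTRODUCTION

Wolkowicz [15, Section 5] asked for the nearest symmetric matrix with prescribed signs on given subspaces, and proposed an expression for it in terms of a few diagonalizations. An expression of this kind exists when the subspaces are orthogonal. We show that for two subspaces at any fixed angle in $(0,\pi/2)$ it has in general no analogue, even an approximate one.

The obstruction is analytic. Such expressions are continuous in the spectral norm, uniformly in the order $n$. The nearest matrix is not, although the problem is well conditioned in Frobenius norm.

Section 3 constructs the nilpotent matrices that we need. Section 4 assembles them into an example, for subspaces whose principal angles are all equal, and proves that its exponent is optimal. Section 5 defines the class of formulas considered and determines the order of their least length.

## 2. PRELIMINARIES

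We write $\|\cdot\|_p$ for the Schatten norms, so that $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|=\|\cdot\|_\infty$ is the spectral norm. The positive and negative parts of a Hermitian matrix are denoted by $U_+$ and $U_-$, with $U=U_+-U_-$. The order $\preceq$ is that of the positive semidefinite (psd) cone. For a square matrix $N$, put $\operatorname{Re}N=(N+N^*)/2$ and $\operatorname{Im}N=(N-N^*)/2\mathrm i$.

We consider the problem of [15] with its third subspace equal to $\{0\}$.

**PROBLEM.** Let $L_1,L_2$ be subspaces of $R^n$, and let $B$ be real symmetric. Among the symmetric matrices that are negative semidefinite on $L_1$ and psd on $L_2$, determine the one, $A(B)$, that minimizes $\|A-B\|_2$.

Let the columns of $E_j$ be an orthonormal basis of $L_j$, and set $C=E_1^tE_2$. The singular values of $C$ are the cosines of the *principal angles*. The smallest principal angle is the *angle* $\theta$ of the pair. For $0<\theta<\pi/2$ we put

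$$\kappa=\|C\|^2=\cos^2\theta,\qquad \delta=\frac1\pi\arcsin\kappa\in\left(0,\tfrac12\right).$$

We call the pair *isoclinic* if both subspaces have dimension $\lfloor n/2\rfloor$ and all principal angles equal $\theta$. We may then take $C=\sqrt\kappa\,I$.

The Lagrange multiplier conditions have the following standard form.

**LEMMA 2.1.** *Let $\|C\|<1$. For all symmetric $B_1,B_2$ the system*

$$X=(B_1+CYC^t)_+,\qquad Y=(B_2+C^tXC)_+ \tag{2.1}$$

*has a unique solution. If $B_1=E_1^tBE_1$ and $B_2=-E_2^tBE_2$, then*

$$A(B)=B-E_1XE_1^t+E_2YE_2^t. \tag{2.2}$$

*Proof.* The positive part is the Frobenius projection on the psd cone. Hence the right side of (2.1) is a contraction, with factor $\|C\|^2$, in the norm $\max\{\|X\|_2,\|Y\|_2\}$.

Let $U,V$ be the two matrices in parentheses in (2.1), and let $A$ be the right side of (2.2). Then $E_1^tAE_1=-U_-$ and $E_2^tAE_2=V_-$, so $A$ is feasible. For every feasible $A'$,

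$$\operatorname{tr}(B-A)A'=\operatorname{tr}XE_1^tA'E_1-\operatorname{tr}YE_2^tA'E_2\le0,$$

with equality for $A'=A$. Thus $A$ is optimal. ∎

The matrix $G=[E_1\ E_2]$ satisfies $G^tG\succeq(1-\cos\theta)I$. Let $G^\dagger=(G^tG)^{-1}G^t$. Every pair $B_1,B_2$ arises from a matrix $B$, namely

$$B=G^{\dagger t}\operatorname{diag}(B_1,-B_2)G^\dagger,\qquad \|B\|_p\le\frac{\|B_1\|_p+\|B_2\|_p}{1-\cos\theta}. \tag{2.3}$$

If primes refer to a second matrix $B'$, and $\Delta_p=\max\{\|X-X'\|_p,\|Y-Y'\|_p\}$, then (2.2) gives

$$(1-\cos\theta)\Delta_p\le\|A(B)-A(B')-(B-B')\|_p\le2\Delta_p. \tag{2.4}$$

For orthogonal subspaces $C=0$, and with $P_j=E_jE_j^t$ the lemma becomes

$$A(B)=B-(P_1BP_1)_++(P_2BP_2)_-. \tag{2.5}$$

The case of one subspace is treated in [7]. Kato [10] proved that the positive part has, on the spectral unit ball, a modulus of continuity $O(\varepsilon\log(1/\varepsilon))$ independent of $n$. Aleksandrov and Peller [1] found the exact order, $\varepsilon\log\log(1/\varepsilon)$; see also [6] for the numerical aspect. Thus (2.5) is very nearly Lipschitz, uniformly in $n$.

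We use two results on Schatten norms. Neither is needed to construct the example.

**THEOREM 2.1** [14]. *For $1<p<\infty$ there is a constant $c_p$ such that*

$$\|f(U)-f(V)\|_p\le c_pR\,\|U-V\|_p$$

*for Hermitian $U,V$ of any order and every real function $f$ with Lipschitz constant $R$.*

**THEOREM 2.2** [11, Section 8.6]. *For $1<p<\infty$, triangular truncation of matrices of any order has norm at most $1/\sin(\pi/p)$ with respect to $\|\cdot\|_p$.*

The scalar prototype of Theorem 2.2 is in [8], and the case $p=4$ is in [12]. The passage from truncation to the positive part goes back to Davies [3]. We repeat it to keep track of the constant.

**COROLLARY 2.1.** *For $1<p<\infty$ and symmetric $U,V$,*

$$\sin(\pi/p)\,\|U_+-V_+\|_p\le\|U-V\|_p .$$

*Proof.* At an invertible matrix with eigenvalues $\lambda_j$, the derivative of the positive part acts in an eigenbasis as entrywise multiplication by the divided differences

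$$\frac{\lambda_j^++\lambda_k^+}{|\lambda_j|+|\lambda_k|}=\int_0^1\mathbf 1\big[-\mu_j(t)<\mu_k(t)\big]\,dt,\qquad \mu_j(t)=(1-t)\lambda_j^+-t\lambda_j^- .$$

After reordering rows and columns and inserting zero rows and columns, each pattern under the integral is a triangular truncation. So the derivative has norm at most $1/\sin(\pi/p)$. If $U$ is invertible, the segment from $U$ to $V$ contains only finitely many singular matrices, and we integrate along it. The general case follows by continuity. ∎

## 3. NILPOTENT MATRICES WITH PRESCRIBED IMAGINARY PART

Call a list $(z_1,\dots,z_K)$ of complex numbers *admissible* if

$$\operatorname{diag}(z_j)=N+D,\qquad N\text{ nilpotent},\quad D\text{ Hermitian psd}.$$

Since $\operatorname{tr}N=0$, the entries of such a list cannot all have negative real part. We shall construct lists in which every entry, apart from some prescribed ones, is either small or lies in a sector about the negative axis.

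**LEMMA 3.1.**

(a) *Admissibility is preserved by reordering, by multiplication by a nonnegative number, and by adding nonnegative numbers to the entries.*

(b) *For real $t$, the pair $(|t|+\mathrm it,\ |t|-\mathrm it)$ is admissible.*

(c) *If $(z_j)_{j\le K}$ is admissible, and $(y_{jk})_{k\le K'}$ is admissible for each $j$, then $(z_j+y_{jk})_{j,k}$ is admissible.*

*Proof.* (a): This is immediate.

(b): Take every entry of $D$ equal to $|t|$. The remaining $2\times2$ matrix has zero trace and zero determinant.

(c): Write $\operatorname{diag}(z_j)=N+D$ and $\operatorname{diag}_k(y_{jk})=V_jT_jV_j^*+D_j$, where $V_j$ is unitary, $T_j$ is strictly upper triangular, and $D_j\succeq0$. The unitary matrix $V=\bigoplus V_j$ commutes with $\operatorname{diag}(z_j)\otimes I$. Hence

$$\operatorname{diag}(z_j+y_{jk})=V\Big(N\otimes I+\bigoplus T_j\Big)V^*+V(D\otimes I)V^*+\bigoplus D_j .$$

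When partitioned according to the index $k$, the matrix in large parentheses is block triangular with diagonal blocks $N$. It is therefore nilpotent. ∎

In (c) we say that the list $(y_{jk})_k$ is *attached* to $z_j$. This operation imitates the splitting step for laminates, as used in [5].

The next lemma combines the power functions that are extremal for the conjugate function [13] with slowly varying weighted shifts, as in [2]. Matrices with real spectrum and unbalanced real and imaginary parts appear in [9].

**LEMMA 3.2.** *Let $0<\gamma<1$ and $\lambda=\cot(\pi\gamma/2)$. There is $c>0$ with the following property. For every $\tau\ge1$ there are real numbers $h_1,\dots,h_K$, at least $c\tau^{-1/\gamma}K$ of which have modulus at least $\tau$, such that the list*

$$\big(2-\lambda|h_j|+\mathrm ih_j\big)_{j\le K}$$

*is admissible.*

*Proof.* Define $\varepsilon$ by $(3\varepsilon)^{-\gamma}\sin(\gamma/6)=2\tau$, so that $\varepsilon<1/4$, and set

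$$f(z)=1-\big(1-(1-\varepsilon)z\big)^{-\gamma}.$$

Then $f(0)=0$. For $|z|\le1$ the number $u=1-(1-\varepsilon)z$ has positive real part, and so

$$\operatorname{Re}f(z)+\lambda|\operatorname{Im}f(z)|\le1. \tag{3.1}$$

If $z=e^{\mathrm i\varphi}$ with $\varepsilon\le\varphi\le2\varepsilon$, then $|u|\le3\varepsilon$ and $|\operatorname{Im}u|\ge\varepsilon/2$. Thus $|\arg u|\ge1/6$, and

$$|\operatorname{Im}f(e^{\mathrm i\varphi})|\ge2\tau. \tag{3.2}$$

Let $S_K$ be the nilpotent weighted shift of order $K$ with weights

$$\min\{1,\ j/\sqrt K,\ (K-j)/\sqrt K\},\qquad j=1,\dots,K-1 .$$

Then $N_K=f(S_K)$ is nilpotent. Put $H_K=\operatorname{Im}N_K$.

We have $\|S_K\|\le1$ and $\|S_K^*S_K-S_KS_K^*\|\le2/\sqrt K$. So $(S_K)$ is a normal contraction in the $C^*$-algebra of bounded matrix sequences modulo sequences that tend to zero in norm. The spectral theorem in this algebra and (3.1) give

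$$\operatorname{Re}N_K+\lambda|H_K|\preceq2I\qquad\text{for all large }K. \tag{3.3}$$

Next, $S_K$ differs from the cyclic shift by a matrix of rank at most $2\sqrt K+1$. The normalized trace of any fixed word in $S_K,S_K^*$ therefore has the same limit as for the cyclic shift. Since the power series of $f$ converges absolutely on the closed disk, the moments of the eigenvalue distribution of $H_K$ converge to those of $\operatorname{Im}f$ on the unit circle. These distributions have uniformly bounded support, so they converge weakly. By (3.2), for large $K$ at least $\varepsilon K/4\pi$ eigenvalues of $H_K$ have modulus greater than $\tau$.

Fix such a $K$. By (3.3), $2I-\lambda|H_K|+\mathrm iH_K$ is the sum of $N_K$ and a psd matrix. Diagonalizing $H_K$ gives the list. The count is as stated, since $\varepsilon$ is a constant multiple of $\tau^{-1/\gamma}$. ∎

Now fix $\kappa\in(0,1)$, and let

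$$\Sigma=\{z:\operatorname{Re}z\le-\mu|\operatorname{Im}z|\},\qquad \mu=\cot\pi\delta .$$

Since $\sin\pi\delta=\kappa$, this sector is the union of the rays from the origin that meet the circle $|z+1|=\kappa$.

**LEMMA 3.3.** *Let $0<\gamma<2\delta$. There is a constant $c_1$ such that for every $M\ge1$ there are numbers $\varepsilon,\rho>0$ and positive integers $m,K$, with*

$$2m\le K\le c_1M^{1/\gamma}m,$$

*having the following property. Any $m$ numbers $z_1,\dots,z_m$ of modulus at most $M$ can be completed to a list $(z_1,\dots,z_K)$ such that*

(i) *$(z_j-\varepsilon)_{j\le K}$ is admissible, and $|z_j|\le\rho$ for all $j$;*

(ii) *for $j>m$, either $z_j\in\Sigma$ or $|z_j|\le1$.*

*Proof.* Put

$$\lambda=\cot(\pi\gamma/2),\qquad \eta=\lambda-\mu>0,\qquad r=3+6(\lambda+1)/\eta .$$

We construct $r$ times the required list, and take $\varepsilon=1/r$. At each of the three steps, Lemma 3.1 ensures that the current list becomes admissible when $1$ is subtracted from every entry.

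*Step 1.* Apply Lemma 3.2 with $\tau=rM$, and set

$$u_j=3-\lambda|h_j|+\mathrm ih_j,\qquad j\le K_1 .$$

If $\eta|h_j|\ge3$ then $u_j\in\Sigma$. Otherwise $|u_j|\le r$. Number the entries so that $|h_j|\ge rM$ for $j\le m$, where $m\ge c(rM)^{-1/\gamma}K_1$.

*Step 2.* Put $\lambda'=4+5\mu$. Lemma 3.2, with the corresponding exponent, gives an admissible list

$$\big(2-\lambda'|y_k|+\mathrm iy_k\big)_{k\le K_2},\qquad |y_1|\ge4/\eta,$$

which does not depend on $M$. For $j\le m$, attach $\eta|h_j|/4$ times this list to $u_j$. Attach lists of zeros to the other entries.

Write $y_{jk}=\eta|h_j|y_k/4$. For $j\le m$ we have $\eta|h_j|\ge6$, so the new entries $u_{jk}$ satisfy

$$\operatorname{Re}u_{jk}\le-\mu|h_j|-\lambda'|y_{jk}|,\qquad \operatorname{Im}u_{jk}=h_j+y_{jk}.$$

They all lie in $\Sigma$. Moreover $a_j=|y_{j1}|\ge|h_j|\ge rM$, and

$$\operatorname{Re}u_{j1}\le-\lambda'a_j,\qquad |\operatorname{Im}u_{j1}|\le2a_j .$$

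*Step 3.* For $j\le m$ let $t_j=\operatorname{Im}(rz_j-u_{j1})$, so that $|t_j|\le3a_j$. Attach the pair $|t_j|\pm\mathrm it_j$ to $u_{j1}$, and pairs of zeros to all other entries. Both numbers that replace $u_{j1}$ have real part at most $-(1+5\mu)a_j$.

The first of them has the same imaginary part as $rz_j$ and a smaller real part. By Lemma 3.1(a) we may replace it by $rz_j$. The second has imaginary part at most $5a_j$ in modulus, and so lies in $\Sigma$.

The final length is $K=2K_1K_2$. All entries are bounded independently of $z_1,\dots,z_m$. Reordering and dividing by $r$ completes the proof. ∎

**LEMMA 3.4.** *Every list satisfying* (i) *of Lemma* 3.3 *has a representation*

$$\operatorname{diag}(z_j)=PQ+D,\qquad c_2^{-1}I\preceq P,Q\preceq c_2I,\qquad 0\preceq D\preceq c_2I,$$

*where $c_2$ depends only on $K,\varepsilon,\rho$.*

*Proof.* Write $\operatorname{diag}(z_j)=\varepsilon I+N+D_0$, with $N$ nilpotent and $D_0\succeq0$. Taking traces gives $\|D_0\|\le K\rho$, and this also bounds $\|N\|$.

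In an orthonormal basis in which $N$ is strictly upper triangular, let $\Lambda=\operatorname{diag}(j\varepsilon/K)_{j\le K}$. Back substitution gives $N+\Lambda=T\Lambda T^{-1}$, where $T$ is unit upper triangular and $T,T^{-1}$ are bounded in terms of $K,\varepsilon,\rho$. Take

$$P=TT^*,\qquad Q=(T^{-1})^*\Lambda T^{-1},\qquad D=D_0+\varepsilon I-\Lambda.\qquad ∎$$

## 4. FAILURE OF UNIFORM CONTINUITY

We first construct a bounded solution of (2.1) which is far from commuting with a reflection $J$, although its data almost commute with $J$.

**LEMMA 4.1.** *Let $0<\kappa<1$ and $0<\alpha<\delta$. There is a constant $c_3$ such that for every sufficiently large $k$ there are real symmetric $k\times k$ matrices $U,V$, and a diagonal matrix $J$ with diagonal entries $\pm1$, for which*

$$\|U\|,\|V\|\le c_3,\qquad \|U_+-JU_+J\|\ge1,$$

*while $B_1=U-\kappa V_+$ and $B_2=V-\kappa U_+$ satisfy*

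$$\|B_j-JB_jJ\|\le c_3k^{-\alpha},\qquad j=1,2 .$$

*Proof.* Choose $\gamma$ with $2\alpha<\gamma<2\delta$. With the notation of Lemma 3.3, put

$$g=\kappa^2M/6,\qquad b=\lceil K/m\rceil .$$

Since $2\le b\le2c_1M^{1/\gamma}$, we can fix $M$ so large that

$$g\ge b^{2\alpha}. \tag{4.1}$$

Let $\ell\ge0$ be an integer. Below, $c$ denotes various positive constants independent of $\ell$.

*Step 1: a list with an involution.* We build a list in levels $j=0,\dots,\ell$. Level $j$ consists of $b^j$ blocks, each equal to $s_j=g^{-j}$ times a list from Lemma 3.3. The first $m$ positions of each block are *prescribed*. Call an entry *bad* if its position is not prescribed and it lies outside $\Sigma$. A bad entry of level $j$ has the form $s_j\zeta$ with $|\zeta|\le1$.

At level $0$, give all prescribed positions the value $-1$. Suppose level $j<\ell$ has been built. It has at most $b^jK\le b^{j+1}m$ bad entries. We can therefore assign to each bad entry $s_j\zeta$ its own prescribed position in level $j+1$, called its *partner*. Give the partner the value

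$$s_j\big(1+\zeta-\kappa^{-2}|1+\zeta|^2\big). \tag{4.2}$$

This is allowed, since its modulus is at most $6s_j/\kappa^2=Ms_{j+1}$. Give the unused prescribed positions the value $-s_{j+1}$, and complete the blocks by Lemma 3.3.

Let $(z_v)_{v\le d}$ be the whole list, so that $d\le2Kb^\ell$. Put $s(v)=s_j$ when $v$ is in level $j$. Let $\sigma$ exchange each bad position of the levels $j<\ell$ with its partner, and fix all other positions. If $\sigma v=v$, then either $z_v\in\Sigma$ or $z_v$ is a bad entry of level $\ell$.

*Step 2: a scalar equation.* We choose complex numbers $w_v,e_v$ such that

$$\big(\kappa\overline{w_{\sigma v}}-w_v+e_v\big)\overline{w_v}=z_v\qquad\text{for all }v. \tag{4.3}$$

There are three cases.

- Suppose $\sigma v=v$ and $z_v\in\Sigma$. Write $z_v=a^2(\kappa e^{\mathrm i\varphi}-1)$ with $a\ge0$. Take $w_v=ae^{-\mathrm i\varphi/2}$ and $e_v=0$.
- Suppose $z_v=s_j\zeta$ is bad and $j<\ell$. Take $w_v=\sqrt{s_j}$, $w_{\sigma v}=\sqrt{s_j}\,(1+\bar\zeta)/\kappa$, and $e_v=e_{\sigma v}=0$. Then (4.3) holds at $v$, and by (4.2) it holds at $\sigma v$.
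- Suppose $z_v=s_\ell\zeta$ is bad and in level $\ell$. Take $w_v=\sqrt{s_\ell}$ and $e_v=\sqrt{s_\ell}\,(\zeta+1-\kappa)$.

In all cases $|w_v|^2\le c\,s(v)$ and $|e_v|\le2\sqrt{s_\ell}$. At an entry $z_v=-1$ of level $0$ we have $|w_v|^2\ge1/2$.

*Step 3: the matrices.* Let $\Gamma=\operatorname{diag}(s(v))\preceq I$. Applying Lemma 3.4 to each block gives

$$\operatorname{diag}(z_v)=PQ+D,\qquad c^{-1}\Gamma\preceq P\preceq c\Gamma,\quad c^{-1}I\preceq Q\preceq cI,\quad 0\preceq D\preceq c\Gamma .$$

Let $\Pi$ be the permutation matrix of $\sigma$, and let $\Pi'=\Pi\oplus\begin{bmatrix}0&I\\I&0\end{bmatrix}$, of order $3d$. For a $d\times3d$ matrix $W$ write $W^\sharp=\Pi\overline W\Pi'$, where the bar denotes entrywise conjugation. Note that $W^{\sharp\sharp}=W$. Define

$$W=\big[\operatorname{diag}(w_v)\quad D^{1/2}\quad 0\big],\qquad F=\big[\operatorname{diag}(e_v)\quad0\quad0\big],\qquad H=\kappa W^\sharp-W+F .$$

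The first block of $W^\sharp$ is $\operatorname{diag}(\overline{w_{\sigma v}})$, and its second block is zero. Hence (4.3) gives

$$HW^*=\operatorname{diag}(z_v)-D=PQ. \tag{4.4}$$

Consider the psd matrices of order $4d$

$$X=\begin{bmatrix}Q\\W^*\end{bmatrix}Q^{-1}\begin{bmatrix}Q&W\end{bmatrix},\qquad Z=\begin{bmatrix}P\\-H^*\end{bmatrix}P^{-1}\begin{bmatrix}P&-H\end{bmatrix}.$$

By (4.4), $QP-WH^*=0$, and so $XZ=0$. Thus $U=X-Z$ has positive part $X$. With $\Omega=\Pi\oplus\Pi'$, put $V=\Omega\overline U\Omega$, so that $V_+=\Omega\overline X\Omega$. The upper right $d\times3d$ blocks are as follows.

| Matrix | $U_+$ | $V_+$ | $U$ | $V$ | $B_1$ | $B_2$ |
|---|---|---|---|---|---|---|
| Block | $W$ | $W^\sharp$ | $\kappa W^\sharp+F$ | $\kappa W+F^\sharp$ | $F$ | $F^\sharp$ |

Taking $J=I_d\oplus(-I_{3d})$, we get

$$\|U_+-JU_+J\|=2\|W\|\ge1,\qquad \|B_j-JB_jJ\|=2\|F\|\le4g^{-\ell/2}. \tag{4.5}$$

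*Step 4: boundedness.* We have

$$WW^*=\operatorname{diag}(|w_v|^2)+D\preceq c\Gamma,\qquad FF^*\preceq4\Gamma .$$

Since $\sigma$ changes the level by at most one, $\Pi\Gamma\Pi\preceq g\Gamma$. Hence $W^\sharp(W^\sharp)^*\preceq c\Gamma$, and therefore $HH^*\preceq c\Gamma$. It follows that

$$\|H^*P^{-1}H\|=\|P^{-1/2}HH^*P^{-1/2}\|\le c .$$

The matrices $P,Q,Q^{-1},W,H$ are also bounded. So all blocks of $X$ and $Z$ are bounded, and $\|U\|=\|V\|\le c$.

*Step 5: the order.* Regard the complex matrices as real matrices of twice the order. This preserves spectral norms and positive parts, and gives real symmetric matrices of order $8d\le16Kb^\ell$.

Given $k\ge16K$, take the largest $\ell$ with $16Kb^\ell\le k$. Pad $U,V$ with zeros and the diagonal of $J$ with ones. By (4.1), $g^{-\ell/2}\le b^{-\alpha\ell}\le ck^{-\alpha}$, so (4.5) gives the result. ∎

We can now prove the main result.

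**THEOREM 4.1.** *Let $0<\theta<\pi/2$ and $0<\alpha<\delta=\pi^{-1}\arcsin(\cos^2\theta)$. There is $c_0=c_0(\theta,\alpha)>0$ such that, for all sufficiently large $n$ and every isoclinic pair in $R^n$ with angle $\theta$, there are symmetric matrices $B,B'$ with*

$$\|B\|,\|B'\|\le1,\qquad \|B-B'\|\le n^{-\alpha},\qquad \|A(B)-A(B')\|\ge c_0 .$$

*Proof.* Apply Lemma 4.1 with $k=\lfloor n/2\rfloor$. Since $C=\sqrt\kappa I$, the pair $(U_+,V_+)$ solves (2.1) for the data $(B_1,B_2)$. Conjugating by $J$ gives the solution for the data $(JB_1J,JB_2J)$.

Define $B$ and $B'$ from these two sets of data by (2.3). They are bounded, and $\|B-B'\|=O(n^{-\alpha})$. By (2.4),

$$\|A(B)-A(B')\|\ge1-\cos\theta-O(n^{-\alpha}).$$

Since $A$ is positively homogeneous, multiplying $B$ and $B'$ by a small constant finishes the proof. ∎

Theorem 4.1 says more than that the Lipschitz constant of $A$ is unbounded. That is already true of (2.5), which nevertheless has the modulus of continuity found in [1, 10]. Here there is no modulus of continuity independent of $n$, however close $\theta$ is to $\pi/2$. This conclusion does not require equal principal angles.

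**COROLLARY 4.1.** *Let $0<\theta_0\le\theta_1<\pi/2$. Consider a family of pairs of subspaces, all with angle at least $\theta_0$, in which the number of principal angles in $[\theta_0,\theta_1]$ is unbounded. Then the maps $A$ of this family have no common modulus of continuity on the spectral unit ball.*

*Proof.* By compactness there is $\theta\in[\theta_0,\theta_1]$ such that, for every $k$, some pair in the family has $k$ principal angles within $1/k$ of $\theta$. For that pair choose $E_1,E_2$ so that $C$ is (rectangular) diagonal with these angles first.

Take $U,V,J$ from Lemma 4.1 with $\kappa=\cos^2\theta$, and pad them as in Step 5. Replace $B_1,B_2$ by $U-CV_+C^t$ and $V-C^tU_+C$. This changes them by $O(1/k)$. Conjugation by the diagonal sign matrices still preserves (2.1). The proof of Theorem 4.1 now gives bounded $B,B'$ with $\|B-B'\|\to0$ and $\|A(B)-A(B')\|\ge1-\cos\theta_0-o(1)$. ∎

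The uniqueness in Lemma 2.1 also fails in infinite dimensions.

**COROLLARY 4.2.** *For every $\kappa\in(0,1)$ there are bounded self-adjoint operators $B_1,B_2$ on a separable Hilbert space for which*

$$X=(B_1+\kappa Y)_+,\qquad Y=(B_2+\kappa X)_+$$

*has two different bounded solutions.*

*Proof.* View the sequences of Lemma 4.1 in the $C^*$-algebra of bounded matrix sequences modulo null sequences. There $B_j=JB_jJ$, while $U_+\ne JU_+J$. Represent the separable subalgebra generated by $U,V,J$ faithfully on a separable Hilbert space. ∎

We next show that the exponent in Theorem 4.1 cannot be raised above $\delta$.

**THEOREM 4.2.** *Let $L_1,L_2\subset R^n$ have angle $\theta\in(0,\pi/2)$, and let $1<p<\infty$. Then:*

(a) *If $\sin(\pi/p)>\cos^2\theta$, then*

$$\|A(B)-A(B')\|_p\le\frac{3\,\|B-B'\|_p}{\sin(\pi/p)-\cos^2\theta}.$$

(b) *For $n\ge3$,*

$$\|A(B)-A(B')\|\le\frac{5\,n^\delta\log n}{\sin^2\theta}\,\|B-B'\| .$$

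(c) *If $\sin(\pi/p)\le\cos^2\theta$, then for isoclinic pairs the Lipschitz constant of $A$ in $\|\cdot\|_p$ is unbounded as $n\to\infty$.*

*Proof.* (a): Corollary 2.1 applied to (2.1) gives

$$\sin(\pi/p)\,\Delta_p\le\|B-B'\|_p+\kappa\Delta_p .$$

Now use (2.4).

(b): Take $1/p=\delta+(\frac12-\delta)/\log n$. Concavity of the sine gives $\sin(\pi/p)-\kappa\ge(1-\kappa)/\log n$. Also

$$\|B-B'\|_p\le n^{1/p}\|B-B'\|\le\sqrt e\,n^\delta\|B-B'\| .$$

Apply (a), noting that $3\sqrt e<5$.

(c): First let $p>2$. For $0<t<1$, let $\nu(t)$ be the supremum, over all orders, of the Lipschitz constant of $(B_1,B_2)\mapsto(X,Y)$ when $C=\sqrt t\,I$. Here pairs carry the maximum of their two $p$-norms. By (2.3) and (2.4) it suffices to prove $\nu(\kappa)=\infty$.

If $t>\sin(\pi/p)$, Lemma 4.1 applies with $t$ in place of $\kappa$ and some $\alpha>1/p$. The two sets of data then differ by $O(k^{1/p-\alpha})$ in $p$-norm, while the solutions differ by at least $1$. So $\nu(t)=\infty$.

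Suppose that $\kappa=\sin(\pi/p)$ and $\nu(\kappa)<\infty$. A solution for the parameter $\kappa+\varepsilon$ is a solution for the parameter $\kappa$ with data $(B_1+\varepsilon Y,B_2+\varepsilon X)$. Hence for small $\varepsilon>0$,

$$\nu(\kappa+\varepsilon)\le\frac{\nu(\kappa)}{1-\varepsilon\nu(\kappa)}<\infty,$$

a contradiction.

Finally, $A$ is the projection on a closed convex cone, and so it is the gradient of $\frac12\|A(B)\|_2^2$. Its derivative exists and is self-adjoint almost everywhere. The Lipschitz constants for conjugate exponents therefore agree, which settles $p<2$. ∎

## 5. THE LENGTH OF AN EXPLICIT SOLUTION

Fix $n$ and the subspaces. A *formula of length $\ell$ and size $R$*, where $R\ge2$, is a sequence $\Phi_0,\dots,\Phi_\ell$ of real $n\times n$ matrix functions of $B$, with $\Phi_0(B)=B$. Each later term is one of the following:

- a constant matrix;
- the sum or product of two earlier terms, or the transpose of one;
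- $f$ applied to the symmetric part of an earlier term, where $f$ is a real function with Lipschitz constant at most $R$.

We also require $\|\Phi_j(B)\|\le R$ whenever $\|B\|\le1$. The constants and the functions $f$ may depend in any way on $n,L_1,L_2$, but not on $B$. Thus a diagonalization followed by removal of the negative eigenvalues is a single step. The *error* of the formula is

$$\sup\{\|\Phi_\ell(B)-A(B)\|:\|B\|\le1\}.$$

**THEOREM 5.1.** *Let $0<\theta<\pi/2$. Then:*

(a) *There are $c,\varepsilon_0>0$ and $n_0$, depending only on $\theta$, such that for an isoclinic pair with angle $\theta$ and $n\ge n_0$, every formula of size $R$ and error at most $\varepsilon_0$ has length*

$$\ell\ge c\,\frac{\log n}{\log R}.$$

(b) *For every pair with angle $\theta$ and every $\varepsilon\in(0,1)$ there is a formula of size $O(1)$, length $O(\log(n/\varepsilon))$ and error at most $\varepsilon$. The implied constants depend only on $\theta$.*

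*Proof.* (a): Take $B,B',c_0$ from Theorem 4.1 with $\alpha=\delta/2$, and put $p=4/\delta$ and $\varepsilon_0=c_0/4$. Then $\|B-B'\|_p\le n^{-\delta/4}$.

We may assume $c_p\ge2$ in Theorem 2.1. Each step of the formula multiplies the largest of the differences $\|\Phi_j(B)-\Phi_j(B')\|_p$ obtained so far by at most $c_pR$. For products this follows from the bound on the spectral norms, and for functions from Theorem 2.1. Therefore

$$\frac{c_0}2\le\|\Phi_\ell(B)-\Phi_\ell(B')\|\le(c_pR)^\ell\,n^{-\delta/4}.$$

Taking logarithms gives the bound.

(b): Start from $X_0=Y_0=0$ and iterate

$$X_{j+1}=\big(P_1(B+Y_j)P_1\big)_+,\qquad Y_{j+1}=\big(P_2(X_j-B)P_2\big)_+ .$$

This is the contraction of Lemma 2.1, written with $n\times n$ matrices. It is a form of Dykstra's method [4].

If $\|B\|\le1$, induction shows that the iterates, and hence their limits, have spectral norm at most $1/(1-\kappa)$. After $j$ rounds each iterate is within $\kappa^j\sqrt n/(1-\kappa)$ of its limit in Frobenius norm. Thus $B-X_j+Y_j$ has error at most $\varepsilon$ for some $j=O(\log(n/\varepsilon))$. ∎

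**REMARK 5.1.** As printed, formula (5.1) of [15] omits the blocks of $B$ that couple different subspaces. For example, let $L_1,L_2$ be the coordinate axes of $R^2$. The matrix $B=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ is feasible, but that formula returns $0$. For orthogonal subspaces, restoring these blocks gives (2.5).

For isoclinic pairs with $n$ even, the oblique projections used in [15] have norm $1/\sin\theta$, so the expression there has bounded length and size. Theorem 5.1(a) shows that no correction of bounded length and size can bring its error below $\varepsilon_0$ for all $n$.

## 6. CONCLUDING REMARKS

For orthogonal subspaces, (2.5) is an exact formula of bounded length and size. At every fixed angle in $(0,\pi/2)$, the least length of a formula of bounded size and small fixed error is, in the worst case, of order $\log n$. The simple iteration of Theorem 5.1(b) is therefore optimal in its dependence on $n$.

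These statements are asymptotic, and we have not tried to optimize the constants $c_0$ and $\varepsilon_0$. We have not decided whether Theorem 4.1 holds at $\alpha=\delta$. Theorem 5.1(a) does not cover formulas that use discontinuous functions of the eigenvalues or that branch on $B$. The examples are instances of the three-subspace problem of [15], but the matching upper bounds are proved only for two subspaces.
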